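# Beyond Orthogonal Losses: Optimal Robustness to Low Overlap for Estimating Heterogeneous Treatment Effects from Time-to-Event Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal survival learners estimate heterogeneous treatment effects by minimizing a loss that is weighted against low treatment, censoring and survival overlap. We determine how much robustness this can provide. A learner has *order* $q$ if first-stage errors enter its weighted risk only through their $q$-th power, with constants that do not depend on overlap. Plug-in estimation has order 2, and orthogonal learning aims at order 4. Suppose the target weight raises the three overlaps to powers $\alpha,\beta\ge1$ and $\sigma\ge0$. We prove that the optimal order is (i) $q^*=\min\{4,2\alpha,2\beta\}$ over all learners, (ii) $\min\{q^*,\sigma+\sqrt{\sigma^2+4\sigma+8}\}$ over learners that minimize a loss, and (iii) $\min\{q^*,2+2\sigma\}$ over learners that minimize a convex loss. Loss minimization is therefore suboptimal whichever loss is used, and survival overlap limits the order only for loss minimizers. The gap also appears without censoring, where the three orders for the weight of the R-learner are $4$, $2+\sqrt2$ and $3$. We attain the optimal order with a model-agnostic learner that compares candidates in pairs. Its oracle inequality has a universal constant, for any overlap and any number of time steps.

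## 1 Introduction

Treatment decisions in oncology and other fields depend on how a therapy changes the survival probability of a particular patient. Such heterogeneous treatment effects (HTEs) must usually be learned from *time-to-event data*, in which follow-up ends early for some patients.

The standard tools are *Neyman-orthogonal learners* [2, 3, 4]. They first fit nuisance functions and then minimize a loss that is insensitive to errors in this fit. When overlap is bounded away from zero, the nuisance error enters the squared risk only at fourth order.

Frauen et al. [1] observed that survival data can lack overlap in three ways. A treatment can be rare, follow-up can be rare, or survival can be rare. They retarget the risk with a weighting function and derive an orthogonal loss for each weight. Orthogonality, however, concerns a derivative at one fixed distribution, and does not control the remainder as overlap vanishes. Three questions remain:

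① **Strength of weighting.** How strongly must each overlap be down-weighted to retain a fourth-order remainder?

② **Convexity.** Orthogonalized losses can carry negative sample weights. What is lost by requiring a convex loss?

③ **Loss minimization.** Is the best learner always the minimizer of some loss?

In this paper, we answer all three with matching upper and lower bounds. The answer to ③ is no. The R-learner reaches the best order among convex losses, a non-convex loss improves on it, and a learner without a loss improves on every loss.

Our **contributions** are: (1) We determine the optimal orders of convex losses, arbitrary losses and arbitrary learners under censoring (Theorem 5.1) and without censoring (Theorem 5.3). (2) We show that no learner beats the plug-in order for any of the eight weights in [1], or for any weight whose loss in that toolbox is convex (Corollary 5.2). (3) We construct learners that reach these orders, including a comparison learner with an overlap-free oracle inequality (Theorem 6.1).

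## 2 Related work

**Table 1: Optimal orders established in this paper.** Larger is better.

| Target weight | Convex loss | Any loss | Any learner |
|---|---|---|---|
| No censoring, $\pi(1-\pi)$ | $3$ | $2+\sqrt2$ | $4$ |
| Censoring, $(\alpha,\beta,\sigma)=(1,1,0)$ or $(1,1,1)$ [1] | $2$ | $2$ | $2$ |
| Censoring, $(2,2,0)$ | $2$ | $2\sqrt2$ | $4$ |
| Censoring, $(2,2,2/3)$ | $10/3$ | $4$ | $4$ |
| Censoring, $(2,2,1)$ | $4$ | $4$ | $4$ |

**Orthogonal learning of HTEs.** The quasi-oracle guarantees for HTEs in [2, 3, 4] involve overlap constants. Morzywołek et al. [5] derive weighted orthogonal losses, and [1, 6, 7] treat censored outcomes. Non-convexity of orthogonal losses is one motivation for EP-learning [8].

**Low overlap.** Gao and Han [9] and Kim [10] obtain the dependence of minimax rates on treatment overlap for uncensored outcomes in Hölder and kernel models. Tenkorang et al. [11] bound the variance of a retargeted average survival effect without moment conditions on the inverse censoring probability, when the weight is known. Ma et al. [12] use squared treatment-overlap weights for long-term effects and describe the optimal weight for HTEs as an open question. We address that question for the criterion of robustness to nuisance error.

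**Lower bounds and test-based estimation.** We treat the first stage as a black box, following [13, 14], and use random-sign mixtures as in [15]. Selection by pairwise tests is due to Le Cam and Birgé (see [16]). Our selection rule has the form used in $\rho$-estimation [17], where comparisons repair failures of maximum likelihood.

**Research gap.** To our knowledge, the optimal overlap-free order was unknown for each of the three classes of learners, even without censoring. It was also unknown that the classes differ.

## 3 Problem setup

**Data.** We use the discrete-time setting of [1], with covariates $X\in\mathbb R^d$, treatment $A\in\{0,1\}$, event time $T$ and censoring time $C$. Let $\widetilde T=\min\{T,C\}$, $\Delta^S=\mathbf 1(T\le C)$ and $\Delta^G=\mathbf 1(T\ge C)$. Fix a horizon $t$. We observe $n$ i.i.d. copies of $(X,O)$, where
$$O=\big(A,\ \min\{\widetilde T,t+1\},\ \Delta^S\mathbf 1(\widetilde T\le t),\ \Delta^G\mathbf 1(\widetilde T\le t)\big).$$

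**Key definitions.** We suppress the argument $x$. Let $\pi=\pi_1=1-\pi_0$ be the propensity score. Let $\lambda^S_j(a)$ and $\lambda^G_j(a)$ be the event and censoring hazards, and set
$$S_j(a)=\prod_{i\le j}(1-\lambda^S_i(a)),\qquad G_j(a)=\prod_{i\le j}(1-\lambda^G_i(a)),\qquad S_{-1}=G_{-1}=1.$$
The nuisance $\eta$ consists of $\pi$ and the hazards at times $0,\dots,t$. We write
$$e_j(a)=\pi_aG_{j-1}(a),\qquad w=\min_a e_t(a),\qquad v=\min_aS_{t-1}(a).$$
Thus $w$ measures treatment and censoring overlap together, and $v$ measures survival overlap.

**Assumption 3.1.** Consistency and ignorability hold, and $T\perp C\mid X,A$. Moreover $w>0$ and $v>0$ at every $x$, with no uniform lower bound.

**Causal estimand.** Under Assumption 3.1, the conditional effect on survival beyond $t$ is $\tau=\tau(\eta)=S_t(1)-S_t(0)$. The nuisance also determines the conditional law $P_\eta$ of $O$.

**Weighted target risk.** As in [1], we evaluate a function $g$ by
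$$\mathcal R_f(g)=\mathbb E\big[f(\eta(X))\,(g(X)-\tau(X))^2\big],$$
where the weight is computed from the true nuisance. We study the family
$$f_{\alpha,\beta,\sigma}=[\pi(1-\pi)]^\alpha\,[G_{t-1}(1)G_{t-1}(0)]^\beta\,[S_{t-1}(1)S_{t-1}(0)]^\sigma .$$
The eight weights of [1] correspond to $(\alpha,\beta,\sigma)\in\{0,1\}^3$.

**First-stage error.** An estimate $\hat\eta$ is fitted on separate data and treated as fixed. Hats denote quantities computed from it, and we assume $\hat w,\hat v>0$. We measure its error at $x$ by the Hellinger distance
$$h^2=\sum_o\Big(\sqrt{P_\eta(o)}-\sqrt{P_{\hat\eta}(o)}\Big)^2\le2 .$$
This is at most the conditional excess log-loss, which likelihood-based first stages minimize. It does not demand accurate hazards where almost nobody is at risk.

## 4 Background on two-stage learners

A **learner** receives the sample, $\hat\eta$ and a finite class $\mathcal G$ of functions with values in $[-1,1]$. It returns a function $\hat g$ with values in $[-1,1]$.

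**Definition 4.1.** A learner has **order $q$ for $f$** if there is a constant $C$ such that
$$\mathbb E\,\mathcal R_f(\hat g)\le C\Big(\frac{\log|\mathcal G|}{n}+\mathbb E\,h(X)^q\Big)\tag{1}$$
for all $n$, all distributions satisfying Assumption 3.1, all $\hat\eta$ and all finite $\mathcal G\ni\tau$.

The remainder is $O(1/n)$ once the first stage has $L_q$ error $O(n^{-1/q})$. Order 4 thus corresponds to the familiar $n^{-1/4}$ condition.

**Plug-in learner.** The estimate $\tilde\tau=\tau(\hat\eta)$ satisfies $w(\tilde\tau-\tau)^2\le Ch^2$. This is Lemma A.2(c) with $s=0$ and $\eta,\hat\eta$ exchanged. Hence it has order 2 whenever $\alpha,\beta\ge1$.

**Loss learners.** A loss learner returns
$$\hat g\in\arg\min_{g\in\mathcal G}\sum_{i=1}^n\ell_n\big(g(X_i),O_i,\hat\eta(X_i)\big),$$
and (1) must hold however ties are broken. The real-valued function $\ell_n$ is arbitrary, so it can include any weighting, orthogonalization, trimming or clipping. The learner is **convex** if $\ell_n$ is convex in its first argument. The DR-learner, the R-learner and all learners in [1] are loss learners.

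**Comparison learners.** Let $\psi(g,g';o,\hat\eta)$ be antisymmetric in $(g,g')$. A comparison learner returns
$$\hat g\in\arg\min_{g\in\mathcal G}\max_{g'\in\mathcal G}\sum_{i=1}^n\psi\big(g(X_i),g'(X_i);O_i,\hat\eta(X_i)\big).\tag{2}$$
Loss learners are the special case $\psi(g,g')=\ell(g)-\ell(g')$.

We write $q_{\rm all}$, $q_{\rm loss}$ and $q_{\rm cvx}$ for the suprema of the attainable orders over all learners, loss learners and convex learners.

## 5 The optimal order of robustness

**Theorem 5.1.** *Let $t\ge3$, $\alpha,\beta\ge1$ and $\sigma\ge0$. For the weight $f_{\alpha,\beta,\sigma}$,*
$$
\begin{aligned}
q_{\rm all}&=\min\{4,\ 2\alpha,\ 2\beta\},\\
q_{\rm loss}&=\min\big\{4,\ 2\alpha,\ 2\beta,\ \sigma+\sqrt{\sigma^2+4\sigma+8}\big\},\\
q_{\rm cvx}&=\min\{4,\ 2\alpha,\ 2\beta,\ 2+2\sigma\}.
\end{aligned}
$$
*The right-hand sides bound the attainable orders for all $\alpha,\beta\ge0$. The learners that reach them work for every $t\ge0$, with constants independent of $t$.*

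*Proof.* See Appendices A.3–A.6. ∎

Order 4 requires *squaring* the treatment and censoring weights. The power of survival overlap that is needed depends on the algorithm. It is $1$ for convex losses, $2/3$ for general losses and $0$ for comparisons.

**Corollary 5.2.** *Let $t\ge3$. No learner has order greater than 2 for any of the eight weights in [1]. The same holds for every positive differentiable weight for which the orthogonal loss of [1, Theorem 5.1] is convex.*

*Proof.* See Appendix A.5. ∎

At $t=0$ the outcome is always observed, and we recover standard HTE estimation with a binary outcome.

**Theorem 5.3.** *For $t=0$ and $f=\pi(1-\pi)$,*
$$q_{\rm all}=4,\qquad q_{\rm loss}=2+\sqrt2,\qquad q_{\rm cvx}=3 .$$
*All three orders are attained, the last by the R-learner.*

*Proof.* See Appendix A.7. ∎

*Why do losses fall short?* Suppose only a small fraction $v$ of treated patients survive the first period. The first stage can then barely tell whether the survivors are followed up or censored. If they are followed up, the learner must distinguish candidates that are far apart. If they are censored, $\tau$ is unidentified within an interval of length $v$. Any preference inside that interval is a bias, and it affects other patients through the class $\mathcal G$.

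The learner must therefore be indifferent between close candidates and decisive between distant ones. Loss differences add up along a chain of close candidates, which limits how well a loss can do both. Comparisons have no such constraint.

## 6 Optimal survival learners

**Early-stopped pseudo-outcomes.** For an arm $a$ and a horizon $k\le t$, let
$$Y_k(a)=\hat S_k(a)+\sum_{j=0}^k\frac{Q_jM_j}{\hat e_j(a)},$$
where
$$Q_j=\prod_{i=j+1}^k(1-\hat\lambda_i^S(a)),\qquad M_j=\mathbf 1(A=a)\big\{\mathbf 1(\widetilde T\ge j)\hat\lambda^S_j(a)-\mathbf 1(\widetilde T=j,\Delta^S=1)\big\}.$$
This is the usual doubly robust transformation [1, 18], written without division by $\hat S$.

Given a resolution $s\in[0,1)$, let $k_a$ be the first $j\le t$ with $\hat S_j(a)\le s$, or $t$ if there is none. Define
$$\varphi_s=Y_{k_1}(1)-Y_{k_0}(0),\qquad \hat w_s=\min_a\hat e_{k_a}(a).$$
We ignore follow-up once the fitted survival probability has dropped to $s$. Note that $\hat w_0=\hat w$ and that $\hat w_s$ is nondecreasing in $s$. Below, $p\in[1,2]$, and $\kappa$ is a small universal constant fixed in Appendix A.1.

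**Comparison learner.** We compare two candidates at the resolution of their own difference:
$$\psi(g,g')=\hat w_s^{\,p}\big\{(\varphi_s-g)^2-(\varphi_s-g')^2\big\},\qquad s=\kappa|g-g'|.\tag{3}$$

**Theorem 6.1.** *There is a universal constant $C$ such that, for every $t\ge0$, $p\in[1,2]$ and finite class $\mathcal G$, the learner (2)–(3) satisfies*
$$\mathbb E\,\mathcal R_{w^p}(\hat g)\le C\left(\min_{g\in\mathcal G}\mathbb E(g(X)-\tau(X))^2+\frac{\log|\mathcal G|}{n}+\mathbb E\,\frac{h^4}{(w+h^2)^{2-p}}\right).$$

*Proof.* See Appendix A.3. ∎

The remainder is at most $\mathbb E h^{2p}$, and it is of fourth order wherever overlap is good. The class need not contain $\tau$. It can be a net of a neural network class, or a list of models fitted on other data.

**Convex learner.** For $p\le1+\sigma$, we add a penalty around the plug-in estimate:
$$\ell(g)=\hat w^{\,p}(\varphi_0-g)^2+\Pi(g),\qquad \Pi(g)=\sup_{0\le s<1}\hat w_s^{\,p}\big(|g-\tilde\tau|-C_0s\big)_+^{2p}.\tag{4}$$
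Here $C_0$ is the constant of Lemma A.2. This loss has order $2p$ for the weight $w^pv^\sigma$.

**Non-convex learner.** For $p>1+\sigma$ with $p(p-\sigma)\le2+\sigma$, the resolution depends on the distance from the plug-in estimate. Let $\bar u(z)$ be $|z-\tilde\tau|$ rounded down to an integer power of two. With $\gamma=2/(p-\sigma)$, set
$$s(z)=\kappa\,\bar u(z)^\gamma,\qquad W(z)=\hat w_{s(z)}^{\,p}\,s(z)^\sigma,$$
$$\ell(g)=\hat w^{\,p}(\varphi_0-g)^2+\int_{\tilde\tau}^gW(z)\,(z-\varphi_{s(z)})\,dz.\tag{5}$$
Integrating a weighted estimating function in this way follows Osband's principle [19]. This loss has every order below $2p$ for the weight $w^pv^\sigma$.

**Learners without censoring.** Let $t=0$, $Y=\mathbf 1(T>0)$ and $\mu_a=S_0(a)$. Assume $\hat\pi\le1/2$. At other covariate values, exchange the arms and the sign of $g$. Define
$$\psi(g,g')=A\big\{(Y-\hat\mu_0-g)^2-(Y-\hat\mu_0-g')^2\big\}+\frac{2\hat\pi}{1-\hat\pi}(1-A)(Y-\hat\mu_0)\,\chi(g,g').\tag{6}$$
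Let $\operatorname{clip}$ denote truncation to $[-u_0,u_0]$, where $u_0=\hat\pi^{(q-3)/2}$.

- For $q=4$, take $\chi=\operatorname{clip}(g-g')$.
- For $q=2+\sqrt2$, take $\chi=\operatorname{clip}(g-\tilde\tau)-\operatorname{clip}(g'-\tilde\tau)$. Then (6) is a difference of losses.

## A Proofs

Unless stated otherwise, we fix a covariate value and write $\mathbb E$ for expectation under $P_\eta$. In the attainability proofs, $\lesssim$ hides constants that depend at most on the exponents. In the converse proofs, the constants may also depend on the constant in (1).

For any function $\Xi$ of $O$,
$$|\mathbb E\,\Xi-\mathbb E_{\hat\eta}\Xi|\le2h\,(\mathbb E_{\hat\eta}\Xi^2)^{1/2}+h^2\|\Xi\|_\infty,\qquad \mathbb E\,\Xi^2\le2\,\mathbb E_{\hat\eta}\Xi^2+2h^2\|\Xi\|_\infty^2 .\tag{7}$$
Both bounds follow by writing $\sqrt{P_\eta}=\sqrt{P_{\hat\eta}}+(\sqrt{P_\eta}-\sqrt{P_{\hat\eta}})$, squaring and applying Cauchy–Schwarz.

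### A.1 Bounds for the pseudo-outcomes

**Lemma A.1.** *For each arm and each $k\le t$:*

1. $|Y_k|\lesssim1/\hat e_k$ *and* $\mathbb EY_k^2\lesssim(\hat e_k+h^2)/\hat e_k^2$.
2. $|\mathbb EY_k-S_k|\lesssim h^2/\hat e_k$.
3. $|S_k-\hat S_k|\lesssim h(\hat S_k/\hat e_k)^{1/2}+h^2/\hat e_k$.
4. *Either* $e_k\ge\hat e_k/2$ *or* $\hat e_k\max\{S_{k-1},\hat S_{k-1}\}\lesssim h^2$.

*Proof.* Write $\lambda_j=\lambda^S_j$, and let $r_j=e_jS_{j-1}=P_\eta(A=a,\widetilde T\ge j)$. For numbers $c_j$, put $\Xi_c=\sum_{j\le k}c_jQ_jM_j$.

Since $\sum_jQ_j\hat\lambda_j=1-\hat S_k\le1$, we have $|\Xi_c|\le2\max_j|c_j|$. Under $\hat\eta$ the $M_j$ are martingale differences with variances $\hat r_j\hat\lambda_j(1-\hat\lambda_j)$, and $Q_j\hat r_j(1-\hat\lambda_j)=\hat e_j\hat S_k$. Hence $\mathbb E_{\hat\eta}\Xi_c^2\le\hat S_k\max_jc_j^2\hat e_j$, and (7) gives
$$|\mathbb E\,\Xi_c|\le2h\big(\hat S_k\max_jc_j^2\hat e_j\big)^{1/2}+2h^2\max_j|c_j|.\tag{8}$$

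The choice $c_j=1/\hat e_j$ gives $\Xi_c=Y_k-\hat S_k$, so claim 1 follows from these bounds and (7). The choice $c_j=1/e_j$ gives, by telescoping (the Duhamel identity),
$$\mathbb E\,\Xi_c=\sum_jS_{j-1}(\hat\lambda_j-\lambda_j)Q_j=S_k-\hat S_k .$$
So if $e_j\ge\hat e_j/2$ for all $j\le k$, then
$$|S_k-\hat S_k|\le4h(\hat S_k/\hat e_k)^{1/2}+4h^2/\hat e_k.\tag{9}$$

Let $\epsilon_j=h/\sqrt{\hat r_j}$, and call $j$ *good* if $\epsilon_j\le1/100$. The good indices form an initial segment. We show by induction that $|e_j/\hat e_j-1|\le10\epsilon_j$ for good $j$.

By (7), $|r_j/\hat r_j-1|\le3\epsilon_j$. The induction hypothesis allows us to apply (9) at horizon $j-1$. Since $\hat e_{j-1}\hat S_{j-1}\ge\hat r_j$, it gives $|S_{j-1}/\hat S_{j-1}-1|\le5\epsilon_j$, which is trivial for $j=0$. Dividing the two ratios completes the induction.

*If $k$ is good*, claim 4 holds, and claim 3 is (9). Moreover $\mathbb EY_k-S_k=\mathbb E\,\Xi_c$ for $c_j=1/\hat e_j-1/e_j$. Here $|c_j|\le20\epsilon_j/\hat e_j$, so $|c_j|\lesssim1/\hat e_k$ and $\hat S_kc_j^2\hat e_j\lesssim h^2/\hat e_k^2$. Claim 2 follows from (8).

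*If $k$ is not good*, let $j\le k$ be the first index that is not good. Then $\hat S_{j-1}=\hat r_j/\hat e_j\lesssim h^2/\hat e_k$. By (9) at horizon $j-1$, or trivially if $j=0$, also $S_{j-1}\lesssim h^2/\hat e_k$. Survival curves are nonincreasing, so claims 3 and 4 follow. Finally, (8) with $c_i=1/\hat e_i$ gives $|\mathbb EY_k-\hat S_k|\lesssim h^2/\hat e_k$, which proves claim 2. ∎

**Lemma A.2.** *There is a universal $C_0\ge1$ such that, for every $s\in[0,1)$:*

- (a) $|\varphi_s|\le C_0/\hat w_s$ *and* $\mathbb E\varphi_s^2\le C_0(\hat w_s+h^2)/\hat w_s^2$.
- (b) $|\mathbb E\varphi_s-\tau|\le C_0(s+h^2/\hat w_s)$.
- (c) $|\tilde\tau-\tau|\le C_0(s+h/\sqrt{\hat w_s})$.
- (d) *Either* $w\le2\hat w_s$ *or* $w\max\{s,v\}\le C_0h^2$.

*Proof.* Part (a) is claim 1 of Lemma A.1.

If $k_a<t$, then $\hat S_{k_a}\le s$, and claim 3 gives $0\le S_{k_a}-S_t\le S_{k_a}\lesssim s+h^2/\hat w_s$. Together with claim 2, this proves (b).

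Claim 3 and $|S_{k_a}-\hat S_{k_a}|\le1$ give $|S_{k_a}-\hat S_{k_a}|\lesssim h/\sqrt{\hat w_s}$. If $k_a<t$, both $S_t$ and $\hat S_t$ therefore lie in $[0,s+Ch/\sqrt{\hat w_s}]$. This proves (c).

For (d), take the arm that attains $\hat w_s$ and apply claim 4 with $\eta$ and $\hat\eta$ exchanged. Then use $e_{k_a}\ge w$, $S_{k_a-1}\ge v$ and $\hat S_{k_a-1}>s$. ∎

We fix $\kappa=1/(20C_0)$.

### A.2 From one covariate value to an oracle inequality

**Lemma A.3.** *Let $\psi$ be antisymmetric with $|\psi|\lesssim1$, let $g^\circ\in\mathcal G$, and let $R(x)\ge0$. Suppose that for every $x$ and $g\in[-1,1]$ there is $J\ge0$ such that $\psi=\psi(g,g^\circ(x))$ satisfies*
$$\mathbb E\psi\ge J/4-CR,\qquad \mathbb E\psi^2\lesssim J+R,\qquad f\cdot(g-g^\circ(x))^2\lesssim J+R.\tag{10}$$
*Put $\mathcal D(g)=\mathbb E[f(\eta(X))(g(X)-g^\circ(X))^2]$. Then (2) satisfies $\mathbb E\,\mathcal D(\hat g)\lesssim\log|\mathcal G|/n+\mathbb ER(X)$.*

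*Proof.* By (10), $\mathbb E\psi\ge c\{f\cdot(g-g^\circ)^2+\mathbb E\psi^2\}-C'R$ for some $c>0$. Let $\theta=\min\{c,1/\|\psi\|_\infty\}$, and write $\Psi(g,g')$ for the sum in (2). Define
$$V_g=-\Psi(g,g^\circ)+n\{c\,\mathcal D(g)-C'\,\mathbb ER(X)\}.$$
Since $e^{-y}\le1-y+y^2$ for $|y|\le1$, independence gives $\mathbb Ee^{\theta V_g}\le1$. Hence $\mathbb E\max_gV_g\le\theta^{-1}\log|\mathcal G|$.

Let $\bar g$ maximize $\Psi(g^\circ,\cdot)$. By (2) and antisymmetry,
$$\Psi(\hat g,g^\circ)\le\Psi(g^\circ,\bar g)=-\Psi(\bar g,g^\circ).$$
Thus $n\{c\,\mathcal D(\hat g)-2C'\,\mathbb ER(X)\}\le V_{\hat g}+V_{\bar g}$. Taking expectations proves the claim. ∎

### A.3 Proof of Theorem 6.1

Let $\delta=g-g'$, take any $s\le\kappa|\delta|$, and set
$$\psi_s=\hat w_s^{\,p}\,\delta\,(g+g'-2\varphi_s),\qquad J_s=\hat w_s^{\,p}\delta^2,\qquad R_s=h^{2p}|\delta|^{2-p}\,\mathbf 1(\kappa\hat w_s|\delta|\le h^2).$$
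The case $\delta=0$ is trivial, so assume $\delta\ne0$. Considering both values of the indicator gives
$$\hat w_s^{\,p-1}h^2|\delta|\le\kappa J_s+CR_s.$$
We also have
$$\mathbb E\psi_s=J_s+2\hat w_s^{\,p}\delta(g'-\tau)-2\hat w_s^{\,p}\delta(\mathbb E\varphi_s-\tau).$$
In absolute value, the second term is at most $J_s/5+5(g'-\tau)^2$. By Lemma A.2(b), the third is at most $J_s/5+CR_s$. Using Lemma A.2(a) for the range and the second moment, we obtain $|\psi_s|\lesssim1$ and
$$\mathbb E\psi_s\ge J_s/2-CR_s-5(g'-\tau)^2,\qquad \mathbb E\psi_s^2\lesssim J_s+R_s.\tag{11}$$

Now take $s=\kappa|\delta|$, and let $R^*=h^4/(w+h^2)^{2-p}$. If $w|\delta|\lesssim h^2$, then $|\delta|\lesssim h^2/(w+h^2)$, and therefore
$$w^p\delta^2\lesssim h^{2p}|\delta|^{2-p}\lesssim R^*.$$
By Lemma A.2(d), the condition $w|\delta|\lesssim h^2$ holds whenever $R_s\neq0$ or $w>2\hat w_s$. Consequently $R_s\lesssim R^*$ and $w^p\delta^2\lesssim J_s+R^*$.

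Thus (10) holds for any $g^\circ\in\mathcal G$, with $f=w^p$ and $R=R^*+(g^\circ-\tau)^2$. Lemma A.3 and the triangle inequality finish the proof. ∎

### A.4 Proof of Theorem 5.1: attainability

For each class, let $p\in[1,2]$ be half the claimed order. Then $p\le\alpha,\beta$, so $f_{\alpha,\beta,\sigma}\le w^pv^\sigma\le w^p$. Theorem 6.1 settles $q_{\rm all}$.

For the two losses, we verify (10) with $g^\circ=\tau$, $\delta=g-\tau$ and $f=w^pv^\sigma$. Their common first term satisfies (11) with $s=0$, where $R_0\lesssim h^{2p}$. By Lemma A.2(d), either $w\le2\hat w$, so that $f\delta^2\lesssim J_0$, or
$$wv\lesssim h^2.\tag{12}$$
We may therefore assume (12) when checking the last condition in (10).

**The convex loss (4), for $p\le1+\sigma$.** The penalty $\Pi$ is convex, nonnegative and bounded. By Lemma A.2(c), $\Pi(\tau)\lesssim h^{2p}$. The first two conditions in (10) thus hold with $J=J_0+\Pi(g)$ and $R=h^{2p}$.

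Take $s=\kappa|\delta|$. Lemma A.2(c) gives
$$(1-2C_0\kappa)|\delta|\le(|g-\tilde\tau|-C_0s)_++C_0h/\sqrt{\hat w_s}.$$
Hence $(\hat w_s\delta^2)^p\lesssim\Pi(g)+h^{2p}$. By Lemma A.2(d), the same bound holds for $(w\delta^2)^p$. Since $\sigma\ge p-1$, (12) yields
$$w^pv^\sigma\delta^2\le(wv)^{p-1}w\delta^2\le(wv)^p+(w\delta^2)^p\lesssim\Pi(g)+h^{2p}.$$
So (4) has order $2p$. This also settles $q_{\rm loss}$ when $p\le1+\sigma$.

**The loss (5), for $p>1+\sigma$.** Here $1\le\gamma<2$ and $\sigma+2/\gamma=p$. The condition $p(p-\sigma)\le2+\sigma$ means $\gamma(2+\sigma)\ge2p$. Fix $q<2p$, and assume $g>\tau$, the other case being symmetric. Write $y=z-\tau$ and
$$\psi'=\int_\tau^gW(z)(z-\varphi_{s(z)})\,dz,\qquad I=\int_\tau^gW(z)\,y\,dz.$$
By Lemma A.2(a), $|\psi'|\lesssim1$. We verify (10) with $J=J_0+I$ and $R=h^q$.

*Mean.* Let $b=\mathbb E\varphi_{s(z)}-\tau$, $H=h/\sqrt{\hat w_{s(z)}}$ and $u=|z-\tilde\tau|$. Then
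$$\mathbb E\psi'\ge I/2-\int_\tau^gW|b|\,\mathbf 1(y<2|b|)\,dz .$$
We claim that $W|b|y\lesssim h^{2p}$ whenever $y<2|b|$. Write $s=s(z)$.

- If $s\le H^2$, then $|b|\lesssim H^2$. So $W|b|y\lesssim\hat w_s^{\,p}H^2\min\{H^2,1\}\le h^{2p}$.
- If $s>H^2$, then $|b|\le2C_0s$. Lemma A.2(c) gives $u\le y+|\tau-\tilde\tau|\le5C_0s+C_0H$. Since $s\le2\kappa u$, we get $u\le2C_0H$. So $W|b|y\lesssim\hat w_s^{\,p}s^{2+\sigma}\lesssim\hat w_s^{\,p}u^{2p}\lesssim h^{2p}$.

Also $W|b|\lesssim1$. The subtracted integral is therefore $\lesssim\int_0^2(h^{2p}/y)^{q/(2p)}dy\lesssim h^q$.

*Second moment.* By Lemma A.2(a) and Young's inequality, $\hat w_s^{\,2p}\,\mathbb E(z-\varphi_s)^2\lesssim\hat w_s^{\,p}+h^{2p}$. Minkowski's inequality then gives
$$\mathbb E\psi'^2\lesssim\Big(\int_\tau^g\sqrt W\Big)^2+h^{2p}.$$
On any subinterval $E$ where $W$ is nondecreasing, the Cauchy–Schwarz and Chebyshev integral inequalities give $(\int_E\sqrt W)^2\le|E|\int_EW\le2\int_EWy$. Put $u_1=|\tau-\tilde\tau|$ and split the range of $y$ into three parts.

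- For $y\le u_1/2$, $W$ is constant on each of at most three intervals.
- For $y\ge u_1$, $W$ is nondecreasing.
- In between, Cauchy–Schwarz applies with $\int dy/y\le\log2$.

Hence $(\int_\tau^g\sqrt W)^2\lesssim I$.

*Target risk.* If $v\ge\delta^\gamma$, then $w^pv^\sigma\delta^2\le(wv)^p\lesssim h^{2p}$ by (12).

Otherwise $v\lesssim s_1:=\kappa(\delta/16)^\gamma$. The points with $y\in[\delta/2,\delta]$ and $u\ge\delta/8$ have total length at least $\delta/4$, and $s(z)\ge s_1$ on them. So $I\gtrsim\hat w_{s_1}^{\,p}s_1^\sigma\delta^2$. Apply Lemma A.2(d) at $s_1$. If $w\le2\hat w_{s_1}$, then $w^pv^\sigma\delta^2\lesssim I$. If not, then $w^pv^\sigma\delta^2\lesssim(ws_1)^p\lesssim h^{2p}$.

Lemma A.3 now shows that (5) has order $q$. ∎

### A.5 Proof of Theorem 5.1: converse for all learners

We use the following family of laws. Controls are never censored, can have an event only at time $t$, and survive with probability $\mu$. A treated patient passes through four steps:

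1. They remain uncensored at time 0 with probability $\omega$.
2. They survive time 1 with probability $U$.
3. They remain uncensored at time 2 with probability $G$.
4. They survive time $t$ with probability $V$.

All other hazards are zero, so $\tau=UV-\mu$.

Fix $\pi\le1/2$, $\omega\in(0,1]$, $\mu=1/2$ and $0<\varepsilon\le1/8$. For $\zeta\in\{-1,0,1\}$, define $\eta_\zeta$ by
$$U=\tfrac12+\zeta\varepsilon,\qquad V=\tfrac12-\zeta\varepsilon,\qquad G=1/(4U).$$
After the first step, the four possible records have probabilities $1-U$, $U-\frac14$, $\frac{1-V}4$ and $\frac V4$. These are affine in $\zeta$. Therefore
$$P_{\eta_0}=\tfrac12(P_{\eta_1}+P_{\eta_{-1}}),\qquad \tau(\eta_{\pm1})=\tau(\eta_0)-\varepsilon^2,\qquad h^2(\eta_{\pm1},\eta_0)\lesssim\pi\omega\varepsilon^2 .$$

Let $X$ be uniform on a cube, let $\hat\eta\equiv\eta_0$, and let $\mathcal G$ consist of the constants $\tau_0=\tau(\eta_0)$ and $\tau_1=\tau(\eta_1)$. Under the null, $\eta\equiv\eta_0$. Under the alternative, split the cube into $N$ cells of equal volume and assign $\eta_1$ or $\eta_{-1}$ to each by an independent fair coin.

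When all observations fall in different cells, the averaged alternative has the same conditional law as the null. The two sample laws are thus within $n^2/N$ in total variation. Also $\|\hat g-\tau_0\|_2^2+\|\hat g-\tau_1\|_2^2\ge\varepsilon^4/2$.

Apply (1) under the null and under every sign pattern. Let $N\to\infty$ and then $n\to\infty$. For any positive weight $f$, we obtain
$$\min_\zeta f(\eta_\zeta)\;\varepsilon^4\lesssim(\pi\omega\varepsilon^2)^{q/2}.\tag{13}$$
For $f_{\alpha,\beta,\sigma}$, the minimum is of order $\pi^\alpha\omega^\beta$. Sending $\pi$, $\omega$ or $\varepsilon$ to zero gives $q\le2\alpha$, $q\le2\beta$ and $q\le4$. ∎

**Proof of Corollary 5.2.** The first claim follows because $\alpha\le1$ for all eight weights.

The loss in [1, Theorem 5.1] has the form $\rho\,(\varphi-g)^2$. Its sample weight $\rho$ equals $f+(A-\pi)\partial_\pi f$ plus terms that have mean zero given $A$ when the nuisance is correct. Convexity means $\rho\ge0$. Averaging over controls gives $f-\pi\,\partial_\pi f\ge0$, so $f/\pi$ is nonincreasing in $\pi$.

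With $\omega=1$ and $\varepsilon=1/8$, we thus have $f(\eta_\zeta)\gtrsim\pi$ as $\pi\to0$. Then (13) forces $q\le2$. ∎

### A.6 Proof of Theorem 5.1: converse for losses

**Lemma A.4.** *Suppose a loss learner satisfies (1) with constant $C$ for a continuous weight $f$. Fix a nuisance value $\hat\eta$ and a finite set $Z\subset[-\frac12,\frac14]$. There is a function $\ell(z,o)$, $z\in Z$, such that*
$$\mathbb E\big[\ell(g,O)-\ell(\tau(\eta),O)\big]\ge f(\eta)(g-\tau(\eta))^2-Ch^q\tag{14}$$
*whenever $g,\tau(\eta)\in Z$. This includes the limiting cases $\pi\in\{0,1\}$ and $G_{t-1}(a)=0$. If the learner is convex, then $\ell$ is convex on $Z$.*

*Proof.* Denote the right-hand side of (14) by $\Gamma$. Subtract $\ell_n(z_0,o,\hat\eta)$ from $\ell_n(z,o,\hat\eta)$, for a fixed $z_0\in Z$.

If the result vanishes on $Z$ for infinitely many $n$, every $Z$-valued candidate is a minimizer. Then (1) gives $\Gamma\le0$, and we take $\ell=0$. Otherwise, rescale the result to have maximum absolute value 1, and pass to a subsequence along which it converges to some $\ell\neq0$. Let $\Lambda$ be the left-hand side of (14) for this limit.

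Take finitely many pairs $(\eta,g)$ and assign them to covariate values with any probabilities. Use the constant first stage $\hat\eta$ and the class $\mathcal G=\{\tau,g\}$. If the average of $\Lambda$ is negative, the learner selects $g$ with probability tending to one. By (1), the average of $\Gamma$ is then at most zero.

So the convex hull of the points $(\Lambda,\Gamma)$ misses the open quadrant $\{\Lambda<0<\Gamma\}$. By separation, there are $a,b\ge0$, not both zero, with $a\Lambda\ge b\Gamma$ for all pairs. This extends to the limiting cases by continuity, since $\pi$ and $G$ do not affect $\tau$. If $b>0$, then $(a/b)\ell$ satisfies (14).

Suppose $b=0$, so that $\Lambda\ge0$ always. Take $\pi=0$ and $S_t(0)\in(\frac12,\frac34)$. By changing the unobserved treated arm, we can make any $z\in Z$ the true effect. Hence $\mathbb E\,\ell(z,O)=\mathbb E\,\ell(z_0,O)=0$ for all $z\in Z$.

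This expectation is a polynomial in the control hazards that vanishes on an open set, so it vanishes identically. Choosing hazards in $\{0,1\}$ shows that $\ell(z,o)=0$ for every control record $o$. The same argument with $\pi=1$ and $S_t(1)\in(\frac14,\frac12)$ covers the treated records. This contradicts $\ell\neq0$. ∎

Now suppose a loss learner has order $q$. By Appendix A.5, $q\le4$. Both remaining bounds are trivial if $q\le2+2\sigma$, so assume $q>2+2\sigma$.

In the family of Appendix A.5, fix $\pi=\frac12$, $\omega=1$ and $U=v$, where $v\to0$. Put $\xi=vV\in[0,v]$ and $\mu=\frac12-m$. The first stage has $G=v$, $V=\frac12$ and $m=0$. Label candidates by $z=g+\frac12$, so that the true label is $\xi+m$. For a large constant $K$, let
$$d=Kv^{q/4-\sigma/2}.$$
Then $v\le d\le\sqrt v$ for small $v$.

Apply Lemma A.4 to the labels consisting of $d$ and the multiples of $v/2$ in $[0,d]$. Normalize the loss to vanish at $z=0$. Its expectation has the form
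$$L(z)=B_{G,\xi}(z)-mD(z),$$
where $D$ does not depend on $(G,\xi,m)$. When $G=0$, the function $B_{0,\xi}=B$ does not depend on $\xi$.

*Step 1: survivors are followed up.* Let $G=1$, $\xi=0$ and $m\in\{0,d\}$. Then $h^2\lesssim v$ and $f\asymp v^\sigma$. Apply (14) to each of these two truths with the other as candidate, and add the inequalities. This gives $d\,D(d)\ge cv^\sigma d^2-Cv^{q/2}$. For large $K$,
$$D(d)\gtrsim v^\sigma d.\tag{15}$$

*Step 2: survivors are censored.* Let $G=0$. Then $h\lesssim v+|m|$, and every label $z\in[m,m+v]$ can be the truth. For such $z$ and all labels $z'$, (14) gives
$$B(z')-B(z)-m\{D(z')-D(z)\}\ge-C(v+|m|)^q.\tag{16}$$
Adjacent labels $z<z'$ both lie in $[m,m+v]$ for $m=z$ and for $m=z-v/2$. For both values of $m$, (16) therefore also bounds the absolute value of its left-hand side. Subtracting the two expressions yields
$$|D(z')-D(z)|\lesssim(v+z)^q/v.\tag{17}$$

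*Step 3: general losses.* Summing (17) over the $O(d/v)$ adjacent pairs gives $D(d)\lesssim d^{q+1}/v^2$. Together with (15), this gives $v^{\sigma+2}\lesssim d^q$. Letting $v\to0$, we find
$$q^2/4-\sigma q/2\le\sigma+2,\qquad\text{that is,}\qquad q\le\sigma+\sqrt{\sigma^2+4\sigma+8}.$$

*Step 4: convex losses.* The function $B-D/2$ is the expected loss at $m=\frac12$, so it is convex. With $\theta=v/(2d)$, convexity gives
$$\theta D(d)\le D(v/2)+2\theta B(d)-2B(v/2).$$
We bound the three terms on the right.

- By (17), $D(v/2)\lesssim v^{q-1}$.
- By (16) with $m=z=d$ and $z'=0$, $B(d)\le d\,D(d)+Cd^q$.
- By (16) with $m=z=0$, $B(v/2)\ge-Cv^q$.

Hence $(1-2d)D(d)\lesssim d\,v^{q-2}+d^q$. Using (15) and $d\le\sqrt v$, we get $v^\sigma\lesssim v^{q-2}+v^{(q-1)/2}$. Both exponents on the right exceed $\sigma$, a contradiction. A convex learner therefore has $q\le2+2\sigma$. This completes the proof of Theorem 5.1. ∎

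### A.7 Proof of Theorem 5.3

**The R-learner has order 3.** Let $\hat\mu=\mathbb E_{\hat\eta}Y$, $\ell(g)=(Y-\hat\mu-(A-\hat\pi)g)^2$ and $\psi=\ell(g)-\ell(\tau)$. With $\delta=g-\tau$, $\epsilon=\pi-\hat\pi$ and $J=(f+\epsilon^2)\delta^2$,
$$\mathbb E\psi=J-2\delta\epsilon\,(\mathbb EY-\hat\mu-\epsilon\tau),\qquad\mathbb E\psi^2\lesssim J.$$
By (7) with the two laws exchanged, $|\epsilon|\le2h\sqrt f+h^2$ and $|\mathbb EY-\hat\mu|\lesssim h$. The cross term is therefore $\lesssim h^2\sqrt f|\delta|+h^3$, and (10) holds with $R=h^3$.

**The learners (6) have orders $4$ and $2+\sqrt2$.** Take $g'=\tau$ and $b=\mu_0-\hat\mu_0$. Lemmas A.1 and A.2 give $|b|\lesssim h$ and $|\tau-\tilde\tau|\lesssim h/\sqrt{\hat\pi}$. By (7), $\pi\le2\hat\pi+2h^2$ and $\hat\pi\le2\pi+2h^2$. For both learners, $\chi$ lies between $0$ and $\delta$, and $|\chi|\le2u_0$. A direct calculation gives
$$\mathbb E\psi=\pi\delta^2-2\pi b(\delta-\chi)+\frac{2(\hat\pi-\pi)}{1-\hat\pi}\,b\chi,\qquad \mathbb E\psi^2\lesssim(\pi+\hat\pi^2)\delta^2\lesssim\pi\delta^2+h^4 .$$
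We show that each error term in $\mathbb E\psi$ is at most $\pi\delta^2/4+Ch^q$ in absolute value.

*Last term.* If $\pi\ge h^2$, it is $\lesssim h^2\sqrt\pi|\delta|$. If $\pi<h^2$, then $\hat\pi\le4h^2$ and $|\chi|\lesssim h^{q-3}$, so it is $\lesssim h^q$.

*Middle term.* Let $K$ be a large constant. If $\hat\pi\le Kh^{q-2}$, then $\pi h^2\lesssim h^q$, and the bound follows from Young's inequality.

Otherwise $h\le(\hat\pi/K)^{1/(q-2)}$, so $|b|\le u_0/16$. We claim that $\chi=\delta$ whenever $|\delta|\le u_0/2$. For $q=4$ this holds by definition. For $q=2+\sqrt2$, the identity $\frac1{q-2}-\frac12=\frac{q-3}2$ gives $|\tau-\tilde\tau|\le u_0/2$, so neither argument is clipped. The middle term thus vanishes unless $|\delta|\ge8|b|$, and then it is at most $\pi\delta^2/4$.

Lemma A.3 applies with $J=\pi\delta^2$ and $R=h^q$.

**No learner exceeds order 4.** For $\zeta\in\{-1,0,1\}$, take
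$$\pi=\tfrac12+\zeta\varepsilon,\qquad \mu_1=\tfrac12+\zeta\varepsilon-2\zeta^2\varepsilon^2,\qquad \mu_0=\tfrac12+\zeta\varepsilon+2\zeta^2\varepsilon^2.$$
The laws for $\zeta=\pm1$ average to the law for $\zeta=0$. Both have $\tau=-4\varepsilon^2$ and lie within $h\lesssim\varepsilon$ of it. The mixture argument of Appendix A.5 gives $\varepsilon^4\lesssim\varepsilon^q$.

**No loss exceeds order $2+\sqrt2$.** Suppose a loss learner has order $q\in(3,4]$. Take $\hat\pi=\omega\to0$ and $\hat\mu_0=\hat\mu_1=\frac12$. Write $\mu_1=\frac12+\xi$ and $\mu_0=\frac12-m$, so that $\tau=\xi+m$. For a small constant $c$, set
$$d=c\,\omega^{1/(q-2)},\qquad u=\lfloor\omega^{-1/2}\rfloor\,d\le\tfrac14.$$
Apply Lemma A.4 with $Z=\{0,d,2d,\dots,u,\frac14\}$, and normalize the loss to vanish at $0$. Write the expected loss of a control as $B(g)-mD(g)$.

At $\pi=0$, every point of $Z$ can be the truth, and $h^2\lesssim\omega+m^2$. Applying (14) in both directions, with $m=0$ and $m=\sqrt\omega$, gives
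$$|B|\lesssim\omega^{q/2},\qquad|D|\lesssim\omega^{(q-1)/2}\qquad\text{on }Z.\tag{18}$$

At $\pi=\omega$, take $\xi\in\{0,d,\dots,u-d\}$ and $m\in\{0,d\}$. Then $h^2\lesssim\omega\xi^2+d^2\lesssim d^2$. Apply (14) to each of the two truths with the other as candidate, and add:
$$(1-\omega)\,d\,\{D(\xi+d)-D(\xi)\}\ge2\omega(1-\omega)d^2-Cd^q .$$
Since $d^q=c^{q-2}\omega d^2$, a small $c$ gives $D(\xi+d)-D(\xi)\ge\omega d$. Summing over $\xi$,
$$D(u)\ge\omega u\asymp\omega^{\frac12+\frac1{q-2}}.\tag{19}$$
Comparison with (18) forces $\frac12+\frac1{q-2}\ge\frac{q-1}2$, which means $q\le2+\sqrt2$.

**No convex loss exceeds order 3.** If the loss is convex, so is $B+D/2$. Since $u$ is a convex combination of $0$ and $\frac14$, (18) gives $D(u)\lesssim u\,\omega^{(q-1)/2}+\omega^{q/2}$. For $q>3$, both terms are $o(\omega u)$. This contradicts (19). ∎

## B Discussion

**Limitations.** Our results concern the weighted target risk and a first stage that is controlled only through its Hellinger error. Structural assumptions on the nuisances can permit better rates, and we do not identify the best weight for unweighted error. The converses for losses cover a single minimization of a pointwise loss over $\mathcal G$. They do not cover iterated or post-processed procedures. We claim no converse for $t\in\{1,2\}$, and for (5) we prove every order below the supremum but not the endpoint. The comparison learner evaluates $|\mathcal G|^2$ pairs, and we have not studied it empirically.

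**Conclusion.** Under censoring, a fourth-order remainder at every level of overlap requires squared treatment and censoring weights. A learner that minimizes a loss must also down-weight patients with low survival. Pairwise comparisons remove this last requirement, so the target population can retain the patients with the worst prognosis.
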